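\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathscr D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sH}{\mathsf H}
\newcommand{\pp}{\mathfrak p}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
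\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Alternating minimization started at the prior]
{Alternating minimization for estimation and identification of linear
continuous-time systems: local minima without random initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the alternating minimization scheme of Aubin-Frankowski, Bensoussan and Qin, which starts from a prior and uses one input-output record to estimate the state of a linear system and to identify its matrices. We show that the whole sequence of iterates converges for all data, including outputs corrupted by white noise. For almost every prior and record, the limit is a nondegenerate strict local minimum and the convergence is linear, with a rate that we determine exactly. The starting point is not randomized, and no observability, stability or small-noise condition is imposed. An example shows that the exceptional set of priors cannot be removed.
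\end{abstract}

\maketitle

\section{Introduction}

When a latent variable is modeled as the state of a dynamic system with unknown matrices, a natural procedure is to smooth the state with the current matrices, regress the matrices on the smoothed state, and repeat. Discrete-time versions are studied in \cite{Menda,RB}. In continuous time, Aubin-Frankowski, Bensoussan and Qin \cite{ABQ} cast the procedure as the alternating minimization of a nonconvex maximum a posteriori criterion, started at the prior. Their Theorem 5.1 states that, for square integrable outputs, the criterion decreases, the iterates are bounded, their increments vanish and their cluster points are critical. The abstract of \cite{ABQ} announces convergence to a local minimum. This does not follow from that theorem, and we will see that it can fail for an open set of data.

General results close part of the gap. The {\L}ojasiewicz inequality gives convergence of the whole sequence, at a rate governed by an exponent that is usually unknown; see \cite{AMA,ABRS,XY} and, for recent refinements, \cite{BMMS}. It does not exclude saddle points. The stable manifold theorem excludes strict saddles for almost every starting point \cite{Lee}. This was carried out for alternating minimization in \cite{LZT}, under a rank condition on the mixed Hessian, and for general iterations in \cite{MB1,MB2}, provided that preimages of null sets are null. However, no statement about almost every starting point applies to the scheme of \cite{ABQ}. There the starting point is the prior, which also enters the criterion, so moving it moves the saddles and their stable manifolds too. The runs of the scheme form a null subset of the pairs (criterion, starting point).

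We treat the scheme with its own initialization. Theorem \ref{thm:main} shows that, for almost every prior and input-output pair, it converges to a strict local minimum, and gives the exact linear rate. The theorem also covers the outputs that the stochastic model actually produces, which are not square integrable.

The main difficulty is to show that one prescribed orbit cannot stay on a stable manifold when the data vary. We show that rapidly oscillating changes of the data can, in the limit, modify a single step of the algorithm and leave all the others unchanged, and that these modifications are rich enough to leave any stable manifold. The use of fast oscillations to create new directions is borrowed from geometric control \cite{SL}. Telling iterates apart by the poles of rational functions is inspired by transversality arguments in holomorphic dynamics, see e.g.\ \cite{LSS}. The uses of the {\L}ojasiewicz inequality, of Sard's theorem and of stable manifolds are standard.

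\section{The model}

As in \cite{ABQ}, the state $x(t)\in\R^N$, the input $v(t)\in\R^d$ and the observation $Y(t)\in\R^p$ are related on $[0,T]$ by
\begin{equation}\label{eq:sde}
\begin{aligned}
dx&=(Ax+Bv)\,dt+G\,dw, & x(0)&\sim\mathcal N(x_0,\Pi_0),\\
dY&=Cx\,dt+db, & Y(0)&=0,
\end{aligned}
\end{equation}
where $w$ and $b$ are independent Wiener processes in $\R^m$ and $\R^p$ with covariances $Q$ and $R$. We fix $x_0$, $G$, $C$, the positive definite matrices $\Pi_0,Q,R$, and $\alpha,\beta>0$. We assume only that there is an input and an output: $d\ge1$ and $C\neq0$. The unknown is $\theta=(A,B)\in\Theta=\R^{N\times(N+d)}$, with prior $\theta_0$.

A star denotes transposition, without conjugation even for complex matrices, and $\langle\eta,\eta'\rangle=\tr(\eta^*\eta')$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $c$ for positive constants.

The data $D=(v,y)$ belong to the separable Hilbert space
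\[
\cD=L^2(0,T;\R^d)\times H^1(0,T;\R^p)',
\]
in which smooth pairs are dense. This allows $y=\dot Y$ for any continuous path $Y$ with $Y(0)=0$, through $y(\varphi)=Y(T).\varphi(T)-\int_0^TY.\dot\varphi\,dt$. For $Z=(\theta,\xi)$ with $\xi=(x,w)$, in the space $\cZ=\Theta\times H^1(0,T;\R^N)\times L^2(0,T;\R^m)$, the criterion is
\begin{align*}
J(Z)={}&\frac\alpha2|\theta-\theta_0|^2+\frac\beta2\|\dot x-Ax-Bv-Gw\|^2+\frac12\Pi_0^{-1}(x(0)-x_0).(x(0)-x_0)\\
&+\frac12\int_0^T\big(Q^{-1}w.w+R^{-1}Cx.Cx\big)\,dt-y(R^{-1}Cx).
\end{align*}
For $y\in L^2$ it differs from the criterion of \cite{ABQ} by a constant. The algorithm starts at the prior $\theta_0$ and sets
\begin{equation}\label{eq:algo}
\xi(\theta)=\argmin_\xi J(\theta,\xi),\qquad Z^n=(\theta_n,\xi(\theta_n)),\qquad\theta_{n+1}=\argmin_\theta J(\theta,\xi(\theta_n)).
\end{equation}

We call $\pp=(\theta_0,D)$ an \emph{instance}. The words ``null'' and ``almost every'' refer to the product $\mu$ of Lebesgue measure on $\Theta$ with an arbitrary Gaussian measure $\gamma$ of full support on $\cD$. Such a measure may be carried by $L^2\times L^2$, so the setting of \cite{ABQ} is included. We recall a well-known fact.

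\begin{proposition}\label{prop:null}
Let $g$ be real analytic on an open subset of $\Theta\times\cD$, with finite-dimensional values. If $g$ vanishes identically on no ball, then its zero set is null.
\end{proposition}

\begin{proof}
The Cameron--Martin space of $\gamma$ is dense, and translations by its elements preserve $\gamma$-null sets \cite{Bog}. So there is a dense sequence $(h_i)$ in $\Theta\times\cD$ such that all translations by $th_i$, $t\in\R$, preserve null sets. At each zero of $g$, some iterated derivative along the $h_i$ is nonzero. The zero set is thus covered by countably many Borel sets $W=\{f=0,\ \partial_{h_i}f\ne0\}$, with $f$ a derivative of $g$ of order $\geq0$. Such a set meets each line parallel to $h_i$ in a countable set. By Tonelli's theorem $\int\mu(W-th_i)\,dt=0$, hence $\mu(W)=0$.
\end{proof}

\section{Existence of a minimum and reduced iteration}

For real $\theta$, the Hessian $J_{\xi\xi}$ is coercive by Gronwall's lemma. It is polynomial in $A$ and independent of the instance. Let $\Omega\supset\Theta$ be the open set of complex $\theta$ at which it is invertible. On $\Omega$, the solution $\xi(\theta)=(x,w)$ of $J_\xi=0$ is holomorphic in $\theta$, and it is linear and bounded in $(x_0,v,y)$. The same holds for
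\[
z=(x,v),\qquad q=-\beta(\dot x-Ax-Bv-Gw)
\]
as elements of $L^2$. For $y\in L^2$, the equation $J_\xi=0$ is equivalent to $w=-QG^*q$ and\footnote{This is the optimality system of \cite{ABQ}, with two misprints corrected ($Q^{-1}$ in place of $Q$, and an extra factor $C$). For rough $y$ it is understood in the weak form $J_\xi=0$.}
\begin{equation}\label{eq:bvp}
\frac d{dt}\binom xq=\cH\binom xq+\cB\binom vy,\qquad x(0)=x_0-\Pi_0q(0),\quad q(T)=0,
\end{equation}
where $\Sigma=GQG^*+I/\beta$ and
\[
\cH=\begin{pmatrix}A&-\Sigma\\-C^*R^{-1}C&-A^*\end{pmatrix},\qquad\cB=\begin{pmatrix}B&0\\0&C^*R^{-1}\end{pmatrix}.
\]
The spectrum $\Lambda(\theta)$ of the Hamiltonian matrix $\cH$ satisfies $\Lambda(\theta)=-\Lambda(\theta)$. Put
\[
F(\theta)=J(\theta,\xi(\theta)),\quad P(\theta)=\int_0^Tqz^*dt,\quad S(\theta)=\int_0^Tzz^*dt,\quad H(\theta)=\alpha I+\beta S(\theta).
\]
The quadratic function $J(\cdot,\xi(\theta))$ has gradient $\nabla F(\theta)=\alpha(\theta-\theta_0)+P(\theta)$ at $\theta$, and Hessian $\sH:\eta\mapsto\eta H(\theta)$. Therefore
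\begin{equation}\label{eq:M}
\theta_{n+1}=M(\theta_n),\qquad M(\theta)=\theta-\big(\alpha(\theta-\theta_0)+P(\theta)\big)\big(\alpha I+\beta S(\theta)\big)^{-1}.
\end{equation}
In particular each $\theta_n$ is a real analytic function of the instance.

The real fixed points of $M$ are the critical points of $F$. At such a point, with $K=\nabla^2F$,
\begin{equation}\label{eq:L}
L:=DM=I-\sH^{-1}K=\sH^{-1}J_{\theta\xi}J_{\xi\xi}^{-1}J_{\xi\theta}.
\end{equation}
So $L$ is self-adjoint and positive semidefinite for the scalar product $\langle\sH\cdot,\cdot\rangle$. It has the eigenvalue $1$ exactly when $K$ is singular, and its largest eigenvalue is
\begin{equation}\label{eq:rho}
\varrho=1-\min_{\eta\ne0}\frac{\langle K\eta,\eta\rangle}{\alpha|\eta|^2+\beta\|\eta z\|^2}.
\end{equation}

For rough $y$ the criterion is not a sum of squares, and even a lower bound requires an argument.

\begin{proposition}\label{prop:coer}
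For every instance, $F(\theta)\ge\frac\alpha4|\theta|^2-c$. In particular $J$ attains its infimum.
\end{proposition}

\begin{proof}
We first show that, with $c$ independent of $A$ and $x$,
\begin{equation}\label{eq:bern}
\|C\dot x\|\le c(1+|A|)\|Cx\|+c\|f\|,\qquad f=\dot x-Ax.
\end{equation}
Cut $[0,T]$ into $\lceil1+|A|\rceil$ intervals of equal length $h$, so that $h|A|\le T$. On one of them, write $x=x_1+x_2$, where $\dot x_1=Ax_1$ and $x_2$ vanishes at the left endpoint. With norms taken on this interval, $\|x_2\|\le ch\|f\|$ and $\|\dot x_2\|\le c\|f\|$. Each component $g$ of $Cx_1$, rescaled to $[0,1]$, solves the scalar differential equation with characteristic polynomial $\det(s-hA)$, whose coefficients lie in a fixed compact set. The ratio $\|\dot g\|/\|g\|$ is continuous in these coefficients and in the normalized initial conditions, hence bounded. So $\|C\dot x_1\|\le ch^{-1}\|Cx_1\|\le ch^{-1}\|Cx\|+c\|f\|$. Summing squares over the intervals gives \eqref{eq:bern}.

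Now split $y=y_1+y_2$, with $y_1\in L^2$ and $y_2$ of norm at most $\varepsilon$ in $(H^1)'$. Since $f=Bv+Gw-q/\beta$, we get, with $c$ independent of $\varepsilon$,
\[
|y(R^{-1}Cx)|\le c\|y_1\|\|Cx\|+c\varepsilon\big((1+|\theta|)\|Cx\|+|\theta|+\|q\|+\|w\|\big).
\]
The other terms of $J$ add up to at least $\frac\alpha2|\theta-\theta_0|^2+c^{-1}(\|q\|^2+\|w\|^2+\|Cx\|^2)$. For small $\varepsilon$, Young's inequality gives the result.
\end{proof}

The next step is the usual {\L}ojasiewicz argument \cite{AMA}.

\begin{proposition}\label{prop:conv}
For every instance, $J(Z^n)$ is nonincreasing, $\sum_n\|Z^{n+1}-Z^n\|_\cZ<\infty$, and $Z^n$ converges to a critical point $\widehat Z=(\hth,\xi(\hth))$ of $J$.
\end{proposition}

\begin{proof}
With $\Delta_n=\theta_{n+1}-\theta_n$, we have
\[
F(\theta_n)-F(\theta_{n+1})\ge J(\theta_n,\xi(\theta_n))-J(\theta_{n+1},\xi(\theta_n))\ge\tfrac\alpha2|\Delta_n|^2.
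\]
By Proposition \ref{prop:coer} the sequence $(\theta_n)$ is bounded, so \eqref{eq:M} gives $|\nabla F(\theta_n)|\le c|\Delta_n|$. Let $f_n=F(\theta_n)-\lim_jF(\theta_j)$. If some $f_n$ vanishes, the sequence is eventually constant. Otherwise we use that, near any point $\theta'$, the analytic function $F$ satisfies $|F-F(\theta')|^{1-\kappa}\le c|\nabla F|$ for some $\kappa\in(0,1)$ \cite{Loj}. Covering the cluster set by finitely many such neighborhoods gives $f_n^{1-\kappa}\le c|\Delta_n|$ for large $n$. Hence
\[
f_n^\kappa-f_{n+1}^\kappa\ge\kappa f_n^{\kappa-1}(f_n-f_{n+1})\ge|\Delta_n|/c .
\]
Thus $\sum|\Delta_n|<\infty$ and $\nabla F(\hth)=0$. Finally $\theta\mapsto\xi(\theta)$ is Lipschitz on bounded subsets of $\Theta$.
\end{proof}

\section{High-frequency perturbations of the data}

The data enter \eqref{eq:M} only through the pair of functions $\Gamma(D)=(P,S)$. Let $\cO$ be a bounded open set with closure in $\Omega$. Let $\cE(\cO)$ be the Banach space of bounded holomorphic pairs $E=(P_E,S_E)$ on $\cO$, with $S_E$ symmetric, under the supremum norm. We write $M_E$ for the map \eqref{eq:M} with $(P,S)$ replaced by $E$.

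We identify $D$ with the triple $(x_0,v,y)$. Then $\Gamma(D)=\Gamma(D,D)$ for a bounded symmetric bilinear map into $\cE(\cO)$, which we extend to complex triples. A \emph{probe} is a triple $u=(0,v,y)$ with $(v,y)\in C_c^\infty((0,T);\CC^{d+p})$. Let $\cT(\cO)$ be the set of $E\in\cE(\cO)$ with the following property: for every $\varepsilon>0$ and every finite family of smooth complex triples $D_i$, some probe $u$ satisfies
\[
\|\Gamma(u)-E\|_\cE<\varepsilon,\qquad\|\Gamma(D_i,u)\|_\cE<\varepsilon\quad\text{for all }i.
\]
This set is closed, and it is stable under complex scalars since $\Gamma(\lambda u)=\lambda^2\Gamma(u)$. It is also stable under sums: choose a probe for the first summand, add it to the family, choose a probe for the second summand, and add the two probes. So $\cT(\cO)$ is a closed subspace. Analytic identities extend from true data to this subspace.

\begin{proposition}\label{prop:transfer}
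Let $D$ be smooth and real, and let $\Psi$ be holomorphic on an open ball $\mathcal U$ of $\cE(\cO)$ centered at $\Gamma(D)$. If $\Psi(\Gamma(D'))=0$ for all $D'\in\cD$ near $D$, then $\Psi=0$ on $\mathcal U\cap(\Gamma(D)+\cT(\cO))$.
\end{proposition}

\begin{proof}
Let $E\in\cT(\cO)$ with $\Gamma(D)+E\in\mathcal U$. Take probes with $\Gamma(u_n)\to E$ and $\Gamma(D,u_n)\to0$. For large $n$ we have $\Gamma(D+tu_n)\in\mathcal U$ for all $t\in[0,1]$. The holomorphic function
\[
(t_1,t_2)\mapsto\Psi\big(\Gamma(D+t_1\operatorname{Re}u_n+t_2\operatorname{Im}u_n)\big)
\]
vanishes at the real points near $0$. So it vanishes on the connected component of its domain containing $0$, and this component contains $(1,\mathrm i)$. Thus $\Psi(\Gamma(D+u_n))=0$, and we let $n\to\infty$.
\end{proof}

To find elements of $\cT(\cO)$ we use the transfer function of \eqref{eq:bvp}. For $a=(a_v,a_y)\in\CC^{d+p}$, put
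\[
\binom{x_a(s)}{q_a(s)}=(s-\cH)^{-1}\cB a,\qquad z_a(s)=(x_a(s),a_v).
\]
For two such vectors $a,b$, define
\begin{equation}\label{eq:symbol}
\sigma(s)=\Big(q_a(s)z_b(-s)^*+q_b(-s)z_a(s)^*,\ \ z_a(s)z_b(-s)^*+z_b(-s)z_a(s)^*\Big).
\end{equation}
This function is rational in $s$, with poles in $\Lambda(\theta)$. At infinity it expands as $\sum_{j\ge0}\sigma_js^{-j}$, with coefficients polynomial in $\theta$. Let $\cC$ be the complex span of all the $\sigma_j$ with $j\ge1$, as $a$ and $b$ vary.

\begin{proposition}\label{prop:probe}
\begin{enumerate}[(i)]
\item $\cC\subset\cT(\cO)$.
\item Take finitely many pairwise disjoint closed discs, split into two families with unions $\DD_1$ and $\DD_2$. Suppose that $\cO=\cO_1\cup\cO_2$ with $\cO_i$ open, and that $\Lambda(\theta)$ lies in the interior of $\DD_i$ for $\theta\in\overline{\cO_i}$. Then $E\mathbf 1_{\cO_1}\in\cT(\cO)$ for every $E\in\cC$.
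\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $a,b$. We prove $\sigma_j\in\cT(\cO)$ by induction on $j\ge0$. Let $n=j+1$, let $\chi\in C_c^\infty(0,T)$ be real with $\|\chi\|=1$, and put
\[
\phi(t)=\chi(t)e^{\mathrm i\omega t},\qquad u=\big(0,\ \phi^{(n)}a+\bar\phi^{(n)}b\big).
\]
All estimates below are for $\omega\to\infty$, uniformly on $\cO$.

The function $X=\sum_{i=1}^n\cH^{i-1}\cB a\,\phi^{(n-i)}$ has compact support and satisfies
\[
\dot X-\cH X=\cB a\,\phi^{(n)}-\cH^n\cB a\,\phi .
\]
On $\overline\cO$ the homogeneous problem \eqref{eq:bvp} has only the zero solution. By variation of constants, a bounded forcing term therefore produces a bounded solution. Consequently, if $(q_a(s),z_a(s))=\sum_{i\geq 0} T_{a,i}s^{-i}$, the response $(q,z)$ to $u$ is
\begin{equation}\label{eq:response}
\sum_{i=0}^n\big(T_{a,i}\,\phi^{(n-i)}+T_{b,i}\,\bar\phi^{(n-i)}\big)+O(1)\quad\text{in }L^2.
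\end{equation}
The response to a smooth triple $D'$ is smooth, so integration by parts gives $\Gamma(D',u)=O(1)$. The oscillatory integrals $\int\phi^{(i)}\phi^{(l)}$ are bounded as well. For $r=i+l\le j$,
\[
\int_0^T\phi^{(n-i)}\bar\phi^{(n-l)}dt=(-1)^l\kappa_r,\qquad\kappa_r:=\int_0^T\phi^{(n-r)}\bar\phi^{(n)}dt\sim\omega^{2n}(\mathrm i\omega)^{-r}.
\]
The products with $i+l>j$, and those involving the remainder in \eqref{eq:response}, are $O(\omega^{j+1})$. Comparing with \eqref{eq:symbol}, we obtain
\[
\Gamma(u)=\sum_{r\le j}\kappa_r\sigma_r+O(\omega^{j+1}),\qquad|\kappa_j|\sim\omega^{j+2}.
\]
The probe $u'=\kappa_j^{-1/2}u$ thus satisfies $\Gamma(D',u')\to0$ and $\Gamma(u')=\sigma_j+E_\omega+o(1)$. Here $E_\omega$ is a combination of the $\sigma_r$ with $r<j$, so $E_\omega\in\cT(\cO)$. Fix a large $\omega$, and choose a probe $u''$ for $-E_\omega$, with $u'$ added to the given finite family. Then $u'+u''$ is a probe as required for $\sigma_j$.

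(ii) Let $j\ge1$ and let $f$ be a polynomial. The integral
\[
\frac1{2\pi\mathrm i}\int_{\partial\DD_1\cup\partial\DD_2}f(s)s^{j-1}\sigma(s)\,ds
\]
equals the integral over a large circle, so it defines an element of $\cC$. The complement of $\DD_1\cup\DD_2$ is connected. By Runge's theorem we can let $f$ tend uniformly to $1$ on $\DD_1$ and to $0$ on $\DD_2$. The integrals then converge in $\cE(\cO)$ to $\sigma_j\mathbf 1_{\cO_1}$.
\end{proof}

We now check that $\cC$ is large enough. For fixed $\theta$, the finite-dimensional space $\cC(\theta)=\{E(\theta):E\in\cC\}$ contains $\sigma(s)-\sigma_0$ for large $s$, hence for all $s\notin\Lambda(\theta)$. Put
\[
\cP(\theta)=\{P:(P,S)\in\cC(\theta)\text{ for some }S\},\qquad\cS(\theta)=\{S:(0,S)\in\cC(\theta)\}.
\]
Under partial observation $\cP(\theta)$ can be a proper subspace, because some changes of the state coordinates are invisible in the data. The missing directions will come from $\cS(\theta)$, which reflects the structure of state covariances described in \cite{Geo}.

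Call $\theta\in\Theta$ \emph{regular} if $A$ is invertible, $(A,C)$ is observable, and $(A,B\nu)$ is controllable for each vector $\nu$ of the canonical basis of $\R^d$. Since $C\ne0$, this holds outside the zero set of a nonzero polynomial.

\begin{proposition}\label{prop:span}
Let $\theta$ be regular, let $H$ be real symmetric positive definite, and let $\ell\in\Theta$. If $\langle\ell,P(H+S)^{-1}\rangle=0$ for all $P\in\cP(\theta)$ and all small real $S\in\cS(\theta)$, then $\ell=0$.
\end{proposition}

\begin{proof}
Let $\cG\subset\Theta$ be the space of matrices orthogonal to $\cP(\theta)$. The hypothesis says that $\eta(S):=\ell(H+S)^{-1}\in\cG$. Put
\[
\zeta(s)=\binom{(s-A)^{-1}B}{I}.
\]
For large $s$, $\nu\in\R^d$ and $\epsilon\in\R^p$, substitution in $(s-\cH)(x_a,q_a)=\cB a$ gives two families of solutions:
\begin{align}
&q_a(s)=0,\quad z_a(s)=\zeta(s)\nu&&\text{for }a=\big(\nu,\ C(s-A)^{-1}B\nu\big),\label{eq:exact}\\
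&q_a(s)=q:=(s+A^*)^{-1}C^*\epsilon&&\text{for }a=\big(0,\ R\epsilon-C(s-A)^{-1}\Sigma q\big).\label{eq:resid}
\end{align}

\emph{Step 1: $\cG$ contains no matrix of rank one.} Take $a$ from \eqref{eq:resid}, and $b$ from \eqref{eq:exact} at $-s$. Then $(s+A^*)^{-1}C^*\epsilon\,(\zeta(-s)\nu)^*\in\cP(\theta)$. Changing $s$ into $-s$, we see that every $\eta\in\cG$ satisfies $C(s-A)^{-1}\eta\,\zeta(s)\equiv0$. If $\eta=gh^*$, one of the rational functions $C(s-A)^{-1}g$ and $h^*\zeta(s)$ vanishes identically. Then $g=0$ by observability, or $h=0$ by controllability.

\emph{Step 2: elements of $\cS(\theta)$.} Fix a basis vector $\nu$. With $\delta(s)=\det(s-A)$, write
\[
\delta(s)\zeta(s)\nu=\sum_{i=0}^Ns^ie_i,\qquad\delta(s)\delta(-s)=\sum_{j=0}^N\delta_js^{2j},
\]
and set $e_i=0$ for $i>N$. Then $e_N=(0,\nu)$ and $\delta_0=(\det A)^2>0$. By controllability, $e_0,\dots,e_N$ is a basis of $\R^N\times\R\nu$. Take $a$ and $b$ from \eqref{eq:exact}, at $s$ and $-s$ respectively. Then
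\[
\delta(s)\delta(-s)\big(\sigma(s)-\sigma_0\big)=\Big(0,\ 2\sum_js^{2j}S_j\Big),\qquad S_j=\sum_{i+l=2j}(-1)^le_ie_l^*-\delta_je_Ne_N^*.
\]
Hence every $S_j$ belongs to $\cS(\theta)$.

\emph{Step 3: $\eta(S)e_0=\eta(S)e_N=0$ for all small real $S\in\cS(\theta)$.} Let $V=S_0(H+S)^{-1}$. Expanding $\eta(S+tS_0)=\eta(S)(I+tV)^{-1}$ in $t$ shows that $\eta(S)f(V)\in\cG$ for every real polynomial $f$. The matrix $S_0=e_0e_0^*-\delta_0e_Ne_N^*$ has rank two and is indefinite, and $V$ is similar to $(H+S)^{-1/2}S_0(H+S)^{-1/2}$. So $V$ has exactly two nonzero eigenvalues, real and simple. Their spectral projectors $V_\pm$ have rank one and are polynomials in $V$. By Step 1, $\eta(S)V_\pm=0$. The ranges of $V_\pm$ span $\ran S_0$, which contains $e_0$ and $e_N$.

\emph{Step 4: induction.} Let $\eta=\eta(0)$ and $1\le j\le N-1$, and suppose that $\eta e_i=0$ for $i\le2j-2$. Differentiating $\eta(tS_j)$ at $t=0$ shows that
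\[
\eta S_jH^{-1}=\big((\eta e_{2j})e_0^*-(\eta e_{2j-1})e_1^*\big)H^{-1}
\]
belongs to $\cG$ and, by Step 3, annihilates $e_0$. As $e_0^*H^{-1}e_0>0$, the vector $\eta e_{2j}$ is a multiple of $\eta e_{2j-1}$. The displayed matrix therefore has rank at most one, and it vanishes by Step 1. So $\eta e_{2j-1}=\eta e_{2j}=0$. It follows that $\eta$ vanishes on $\R^N\times\R\nu$ for every basis vector $\nu$, and $\ell=\eta H=0$.
\end{proof}

\section{Separation of the iterates and stable sets}

To act on a single iterate with Proposition \ref{prop:probe}, we need its spectrum to be disjoint from those of the other iterates.

\begin{proposition}\label{prop:disjoint}
For all $0\le j<k$, there is an instance with $\Lambda(\theta_j)\cap\Lambda(\theta_k)=\emptyset$.
\end{proposition}

\begin{proof}
\emph{Choice of the prior.} Suppose that $\cH$ has simple real eigenvalues, and let $(x,q)$ and $(x',q')$ be eigenvectors for $\lambda$ and $-\lambda$. Then $(q',-x')$ is a left eigenvector for $\lambda$. Hence $\kappa=q'.x-x'.q\ne0$, and the gradient of $\lambda$ with respect to $(A,B)$ is
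\begin{equation}\label{eq:gradl}
\nabla\lambda=\kappa^{-1}\big(q'x^*+q\,x'^*,\ 0\big).
\end{equation}
We want a controllable $\theta_0$ at which $\cH$ has simple real eigenvalues, each with $Cx\ne0$ and $\nabla\lambda\ne0$. These conditions on $\cH$ are open and controllable pairs are dense, so it is enough to find a suitable $A$.

Let $W=\Sigma^{1/2}C^*R^{-1}C\Sigma^{1/2}$. Take a symmetric matrix $\Xi>W$ with simple eigenvalues and with no eigenvector in $\ker C\Sigma^{1/2}$. Put $A=\Sigma^{1/2}(\Xi-W)^{1/2}\Sigma^{-1/2}$, so that $A\Sigma=\Sigma A^*$. If $\Xi h=\lambda^2h$ with $h\neq0$, then $\pm\lambda$ are eigenvalues of $\cH$, with
\[
x=x'=\Sigma^{1/2}h,\qquad q=\Sigma^{-1}(A-\lambda)x,\qquad q'=\Sigma^{-1}(A+\lambda)x.
\]
This gives $2N$ distinct real eigenvalues, with $Cx\ne0$ and $q'x^*+q\,x'^*=2\Sigma^{-1}Axx^*\ne0$.

For such a $\theta_0$ we have $\nabla\lambda\in\cP(\theta_0)$. Indeed, take $a=(0,Cx')$ and $b=(0,Cx)$ in \eqref{eq:symbol}. The residue of $(x_a,q_a)$ at $\lambda$ is $-\kappa^{-1}(R^{-1}Cx'.Cx')\,(x,q)$, a nonzero multiple of $(x,q)$. Likewise the residue of $(x_b,q_b)$ at $-\lambda$ is a nonzero multiple of $(x',q')$. So the coefficient of $(s-\lambda)^{-2}$ in the first component of $\sigma$ is a nonzero multiple of \eqref{eq:gradl}.

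\emph{Choice of the data.} Let now $x(\cdot)$ solve $\dot x=A_0x+B_0v$, $x(0)=x_0$, where $\theta_0=(A_0,B_0)$. By controllability, a piecewise continuous $v$ can steer $z=(x,v)$ through $N+d$ independent vectors, so that $\int zz^*dt>0$. By density we may take $v$ smooth. Put $D=(v,Cx)$. Then $(x,0)$ solves \eqref{eq:bvp} at $\theta_0$, so $\theta_0$ is a fixed point of $M$. At this point $J_{\xi\theta}\eta$ is the functional
\[
(\tilde x,\tilde w)\mapsto-\beta\int_0^T\eta z.\big(\dot{\tilde x}-A_0\tilde x-G\tilde w\big)\,dt.
\]
It vanishes only if $\eta z=0$, that is, only if $\eta=0$. By \eqref{eq:L}, all eigenvalues of $L$ are positive. Hence each operator $L^i\sH^{-1}$ is symmetric positive definite.

\emph{Perturbation.} Let $\cO$ be a small ball around $\theta_0$, on which the $2N$ eigenvalues of $\cH$ are holomorphic functions with disjoint ranges. For one of them, put
\[
\Psi(E)=\lambda(M_E^k(\theta_0))-\lambda(M_E^j(\theta_0))\qquad\text{for $E$ near $\Gamma(D)$.}
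\]
Take $E'\in\cC$ with $P_{E'}(\theta_0)=\nabla\lambda$. The derivatives $\theta_i'$ of the iterates at $\Gamma(D)$ in the direction $E'$ satisfy $\theta_0'=0$ and $\theta'_{i+1}=L\theta'_i-\sH^{-1}\nabla\lambda$. The derivative of $\Psi$ in this direction is therefore
\[
-\sum_{i=j}^{k-1}\langle\nabla\lambda,L^i\sH^{-1}\nabla\lambda\rangle<0.
\]
By Propositions \ref{prop:transfer} and \ref{prop:probe}(i), the analytic function $\Psi\circ\Gamma$ is not identically zero near $D$. The product of these $2N$ functions is thus nonzero at some $D'$ close to $D$, and $(\theta_0,D')$ is the required instance.
\end{proof}

Saddle points and exceptionally fast convergence will be excluded by the same argument. For $\tau\in(0,1]$, let $\ell_\tau$ be the Banach space of sequences of complex matrices with $\|\vartheta\|_\tau=\sup_{j\ge0}\tau^{-j}|\vartheta_j|<\infty$. We call a real fixed point of $M$ \emph{$\tau$-split} if neither $1$ nor $\tau$ is an eigenvalue of $L$, and $\varrho>\tau$. We then denote by $\pi\ne0$ the spectral projector of $L$ for the eigenvalues larger than $\tau$. The $1$-split points are the nondegenerate critical points of $F$ that are not local minima.

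Let $\hth$ be $\tau$-split, and let $\cO\ni\hth$ be an open set on which $M$ is bounded and holomorphic. By the implicit function theorem, every holomorphic map $\widetilde M$ uniformly close to $M$ on $\cO$ has a unique fixed point $\hth(\widetilde M)$ near $\hth$, and it depends holomorphically on $\widetilde M$. We write
\[
o(\widetilde M,\theta)=\big(\widetilde M^j(\theta)-\hth(\widetilde M)\big)_{j\ge0}.
\]
The following form of the stable manifold theorem is proved by Irwin's method \cite{Irw}.

\begin{proposition}\label{prop:stable}
For every small $\rho>0$, there are a neighborhood $\cM\times\cV$ of $(M,\hth)$ and a holomorphic map $\psi:\cM\times\cV\to\ran\pi$, with $\partial_\theta\psi(M,\hth)=\pi$, such that
\[
\psi(\widetilde M,\theta)=0\iff o(\widetilde M,\theta)\text{ is defined and }\|o(\widetilde M,\theta)\|_\tau\le\rho.
\]
On the zero set of $\psi$, the map $o$ is continuous with values in $\ell_\tau$.
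\end{proposition}

\begin{proof}
With $\tilde\theta=\hth(\widetilde M)$, consider the following equations for $\vartheta\in\ell_\tau$:
\[
(I-\pi)(\vartheta_0+\tilde\theta-\theta)=0,\qquad\vartheta_{j+1}+\tilde\theta-\widetilde M(\tilde\theta+\vartheta_j)=0\quad(j\ge0).
\]
By Cauchy's estimates, the left-hand sides define a holomorphic map into $\ker\pi\times\ell_\tau$ near $(\widetilde M,\theta,\vartheta)=(M,\hth,0)$. Its derivative in $\vartheta$ at this point has the bounded inverse
\[
(h,g)\mapsto\Big(L^jh+\sum_{i<j}L^{j-1-i}(I-\pi)g_i-\sum_{i\ge j}(L|_{\ran\pi})^{j-1-i}\pi g_i\Big)_{j\ge0}.
\]
So, for $(\widetilde M,\theta)$ in a suitable neighborhood, there is exactly one solution with $\|\vartheta\|_\tau\le\rho$. It depends holomorphically on $(\widetilde M,\theta)$, and $\partial_\theta\vartheta_0=I-\pi$ at $(M,\hth)$. The map $\psi=\pi(\theta-\tilde\theta-\vartheta_0)$ vanishes exactly when $\vartheta=o(\widetilde M,\theta)$, and it has the stated properties.
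\end{proof}

We can now show that the orbit of the prior does not persist on such a stable set.

\begin{proposition}\label{prop:key}
Let $\tau\in(0,1]$. There is no open ball $U$ of instances on which the limit $\hth$ of the algorithm is $\tau$-split and the map $\pp\mapsto\big(\hth,(\theta_j-\hth)_{j\ge0}\big)$ is continuous with values in $\Theta\times\ell_\tau$.
\end{proposition}

\begin{proof}
Suppose that $U$ is such a ball.

\emph{Step 1: choice of an instance.} By the implicit function theorem, $\hth$ is analytic on $U$, and its derivative in $\theta_0$ is the invertible operator $\alpha K^{-1}$. So $\hth$ is regular outside the zero set of a nonzero analytic function on $U$. For $j<k$, the resultant of the characteristic polynomials of $\cH$ at $\theta_j$ and at $\theta_k$ is analytic on $\Theta\times\cD$. By Proposition \ref{prop:disjoint}, it is not identically zero on $U$.

Consider the smooth instances of $U$, with the Fr\'echet topology of $\Theta\times C^\infty([0,T])$. The zero set of each of these countably many functions is closed and nowhere dense there. Indeed, otherwise the function would vanish at all smooth instances of $U$, by analyticity along segments, and then on $U$, by density. Baire's theorem gives a smooth instance $(\theta_0,D)\in U$ such that $\hth$ is regular and the sets $\Lambda(\theta_j)$ are pairwise disjoint. We fix this instance.

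The numbers $t_n=\|o(M,\theta_n)\|_\tau$ tend to $0$. For $\tau=1$ this is the convergence of $\theta_n$, and for $\tau<1$ we have $t_n\le\tau^nt_0$. Apply Proposition \ref{prop:stable} on a fixed ball around $\hth$. This gives $\rho_0$, $\cV_0$ and $\psi_0=\psi(M,\cdot)$.

\emph{Step 2: modification of one step.} At most $2N$ of the sets $\Lambda(\theta_k)$ meet $\Lambda(\hth)$. So all large $k$ satisfy
\[
\Lambda(\theta_k)\cap\Lambda(\hth)=\emptyset,\qquad\theta_{k+1}\in\cV_0,\qquad t_{k+1}<\rho_0.
\]
We claim that, for such $k$ and every $E\in\cC$,
\begin{equation}\label{eq:onestep}
\psi_0\big(M_{\Gamma(D)+\varepsilon E}(\theta_k)\big)=0\qquad\text{for all small }\varepsilon\in\CC.
\end{equation}

The set $\Lambda(\hth)\cup\bigcup_{j\ne k}\Lambda(\theta_j)$ is bounded and countable, accumulates only in $\Lambda(\hth)$, and misses $\Lambda(\theta_k)$. We can therefore find discs as in Proposition \ref{prop:probe}(ii), with $\Lambda(\theta_k)$ in the interior of $\DD_1$ and this set in the interior of $\DD_2$. Let $\cO_1$ be the complex ball of radius $r$ around $\theta_k$. Let $\cO_2$ be the union of the balls of radius $r$ around $\hth$ and around the $\theta_j$ with $j\ne k$. For small $r$, Proposition \ref{prop:probe}(ii) applies to $\cO=\cO_1\cup\cO_2$, and $H$ is invertible on $\overline\cO$.

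Apply Proposition \ref{prop:stable} again, on this set $\cO$ and with $\rho<r$, to get $\psi$ and $\cV$. Choose $n>k$ with $\theta_n\in\cV$ and $t_n<\rho$. The function
\[
\Psi(E')=\psi\big(M_{E'},M_{E'}^n(\theta_0)\big)
\]
is holomorphic near $\Gamma(D)$ in $\cE(\cO)$. By the continuity hypothesis, the inequality $t_n<\rho$ persists for all data $D'$ near $D$, so $\Psi(\Gamma(D'))=0$. Propositions \ref{prop:transfer} and \ref{prop:probe}(ii) give
\[
\Psi\big(\Gamma(D)+\varepsilon E\mathbf 1_{\cO_1}\big)=0\qquad\text{for small }\varepsilon.
\]
The corresponding map equals $M$ on $\cO_2$, so its fixed point is still $\hth$. Its orbit begins with $\theta_0,\dots,\theta_k$ and continues with $\theta'=M_{\Gamma(D)+\varepsilon E}(\theta_k)$. From then on it stays in $\cO_2$: up to time $n$ by continuity, and later because $\rho<r$. This tail is thus the orbit of $\theta'$ under $M$. By the last assertion of Proposition \ref{prop:stable}, $o(M,\theta')\to o(M,\theta_{k+1})$ in $\ell_\tau$ as $\varepsilon\to0$. Hence $\theta'\in\cV_0$ and $\|o(M,\theta')\|_\tau<\rho_0$ for small $\varepsilon$, which proves \eqref{eq:onestep}.

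\emph{Step 3: passage to the limit.} Let $\cC_0\subset\cC$ be a subspace that evaluation at $\hth$ maps isomorphically onto $\cC(\hth)$. Since $\theta_k\to\hth$, the functions $E\mapsto\psi_0(M_{\Gamma(D)+E}(\theta_k))$ are, for large $k$, holomorphic on a common ball around $0$ in $\cC_0$. By \eqref{eq:onestep} they vanish on this ball. Letting $k\to\infty$ and using $\nabla F(\hth)=0$, we obtain
\[
\psi_0\big(\hth-P'(H(\hth)+\beta S')^{-1}\big)=0\qquad\text{for all small }(P',S')\in\cC(\hth).
\]
Take $(P',S')=(0,S/\beta)+\varepsilon(P,S'')$, with $S\in\cS(\hth)$ small and $(P,S'')\in\cC(\hth)$. Differentiating at $\varepsilon=0$ gives $\pi\big(P(H(\hth)+S)^{-1}\big)=0$. A nonzero real $\ell$ in the range of the adjoint of $\pi$ now contradicts Proposition \ref{prop:span}.
\end{proof}

\section{Convergence of the alternating minimization algorithm}

We are ready to state and prove the main result.

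\begin{theorem}\label{thm:main}
Consider the algorithm \eqref{eq:algo}, started at the prior.
\begin{enumerate}[(a)]
\item For every instance, $J(Z^n)$ is nonincreasing, $\sum_n\|Z^{n+1}-Z^n\|_\cZ<\infty$, and the whole sequence $Z^n$ converges in $\cZ$ to a critical point $\widehat Z$ of $J$.
\item For all instances in an open dense set with null complement, the Hessian of $J$ at $\widehat Z$ is coercive, so that $\widehat Z$ is a strict local minimum, and the convergence is linear. For almost every instance,
\[
\limsup_{n\to\infty}\|Z^n-\widehat Z\|_\cZ^{1/n}=\varrho<1,
\]
where $\varrho$ is given by \eqref{eq:rho} at $\widehat Z$.
\item Let $v$ be a Gaussian input with full support in $L^2$. Let $y=\dot Y$ be generated by \eqref{eq:sde} with arbitrary true matrices, $b$ being independent of $(v,x)$. For every prior outside a Lebesgue null set, which does not depend on the true matrices, the conclusions of (b) hold almost surely.
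\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{prop:conv}.

(b) For fixed $D$, the function $F$ has a degenerate critical point exactly when $\theta_0$ is a critical value of $\theta\mapsto\theta+P(\theta)/\alpha$. The set of such instances is a countable union of closed sets, and it is null by the theorems of Sard and Fubini. So, for almost every instance, $1$ is not an eigenvalue of $L$ at the limit $\hth$.

Fix $\tau\in(0,1]$. Let $\mathscr N_\tau$ be the set of instances whose limit is $\tau$-split and for which $\|(\theta_{n+j}-\hth)_{j}\|_\tau\to0$ as $n\to\infty$. We show that $\mathscr N_\tau$ is null, using a countable covering as in \cite{Lee}. Write $M_\pp$ for the iteration map of $\pp$. Each pair made of an instance and one of its $\tau$-split fixed points has a neighborhood $U'\times\cV$ on which Proposition \ref{prop:stable} defines $\psi(M_\pp,\theta)$. We take $\rho$, $U'$ and $\cV$ so small that, for $\pp\in U'$, the point $\hth(M_\pp)$ is $\tau$-split, and no other fixed point lies in $\cV$ or within distance $\rho$ of $\hth(M_\pp)$. By separability, countably many of these neighborhoods cover all such pairs. Every $\pp\in\mathscr N_\tau$ is then a zero of one of the countably many analytic functions
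\[
g(\pp)=\psi\big(M_\pp,\theta_n(\pp)\big),\qquad\text{defined on }\{\pp\in U':\theta_n(\pp)\in\cV\}.
\]
Suppose that one of them vanishes on a ball. On this ball the limit of the algorithm is a fixed point within distance $\rho$ of $\hth(M_\pp)$, so it equals $\hth(M_\pp)$. By Proposition \ref{prop:stable}, the sequence $(\theta_j-\hth)_j$ depends continuously on $\pp$ in $\ell_\tau$. This contradicts Proposition \ref{prop:key}. By Proposition \ref{prop:null}, $\mathscr N_\tau$ is null.

Now take an instance that has a nondegenerate limit and lies in no $\mathscr N_\tau$ with $\tau$ rational. The choice $\tau=1$ excludes $\varrho>1$. So $\varrho<1$, which means $K>0$. Since $K$ is the Schur complement of the coercive block $J_{\xi\xi}$, the Hessian of $J$ is coercive. For the scalar product $\langle\sH\cdot,\cdot\rangle$, the operator $L$ has norm $\varrho$, hence $\limsup|\theta_n-\hth|^{1/n}\le\varrho$. If this inequality were strict, we could pick a rational $\tau$ strictly between its two sides that is not an eigenvalue of $L$, and the instance would lie in $\mathscr N_\tau$. So equality holds. It carries over to $Z^n$ because $|\theta_n-\hth|\le\|Z^n-\widehat Z\|_\cZ\le c|\theta_n-\hth|$.

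Finally, whenever $K>0$ at the limit, $M$ is a strict contraction of a small ball around $\hth$ for the same norm, and some iterate enters the interior of this ball. These properties, and the positivity of $\nabla^2F$ on the ball, persist for nearby instances. The set of instances with $K>0$ at the limit is therefore open, and the convergence is linear on it. It is dense because $\mu$ has full support.

(c) Let $\gamma$ be the law of $(v,\dot b)$. It is Gaussian with full support, since $Y\mapsto\dot Y$ is continuous with dense range. By (b) and Fubini's theorem, for almost every prior the exceptional data form a $\gamma$-null set. Given $(v,x)$, the output $y=Cx+\dot b$ is a Cameron--Martin translate of $\dot b$. So the law of $(v,y)$ is absolutely continuous with respect to $\gamma$, whatever the true matrices.
\end{proof}

\begin{remark}[Exceptional priors exist]
Take $N=2$, $d=p=1$, $G=0$, $T=\alpha=\beta=R=1$, $C=(1,0)$, $x_0=0$, $\Pi_0=\operatorname{diag}(1,r^{-2})$ with $r>0$, and $\theta_0=0$. Let $\Theta'$ be the plane of matrices whose only nonzero entries are $A_{11}$ and $B_1$. On $\Theta'$ the second components $x_2$ and $q_2$ vanish for all data, so $M$ preserves $\Theta'$. Put
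\[
v=0,\qquad q_1(t)=r(1-t)(15t-1),\qquad x_1(t)=r-\int_0^tq_1\,ds,\qquad y=x_1+\dot q_1.
\]
These functions solve \eqref{eq:bvp} at $\theta=0$. We have $\int_0^1q_1\,dt=2r$ and $\int_0^1q_1x_1\,dt=\frac12(x_1(0)^2-x_1(1)^2)=0$. So $0$ is a critical point, and the Hessian of $F|_{\Theta'}$ there is $I+O(r^2)$. For small $r$, the point $0$ is thus attracting within $\Theta'$. Consequently, for all nearby data, the limit is a point of $\Theta'$ close to $0$, with $\int_0^1\widehat q_1\,dt>r$. The second derivative of $J$ at this limit, in the direction $A_{12}=\varepsilon$, $x_2\equiv\kappa$, is
\[
\varepsilon^2+r^2\kappa^2+2\varepsilon\kappa\int_0^1\widehat q_1\,dt,
\]
which is indefinite. For this prior, the algorithm converges to a strict saddle for a nonempty open set of data.
\end{remark}

\begin{remark}[Scope]
The minimum in Theorem \ref{thm:main} is local, and we make no claim of global optimality. The proof perturbs the input as well as the output, so it does not cover every fixed input. Part (c) does apply to any prescribed input to which an arbitrarily small Gaussian excitation of full support is added.
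\end{remark}

\end{document}
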